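# Individual and Collective Guarantees Are Incompatible in Stabilized Linear Dynamical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who share a linear dynamical system and a cost function, and who learn disturbance-action corrections on top of stabilizing baselines. Barakat et al. gave one update rule with sublinear individual regret and another that tracks equilibria. We prove that individual and collective guarantees cannot in general be combined.

Take any open-loop unstable plant with linearly independent input directions, and any baselines that stabilize it individually and jointly. We construct a common cost under which every bounded play with sublinear individual regrets pays as much as the *worst* joint disturbance-action policy, up to $o(T)$. Each unit saved relative to that policy creates at least $(\rho-1)^2/(4\rho)$ units of individual regret, where $\rho$ is the spectral radius of the plant. This holds even for centralized play with knowledge of the future. On stable plants, zero baselines remove the conflict.

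On the same unstable plants, for every positive definite quadratic cost, a sinusoidal disturbance destabilizes the mean dynamics of the no-regret algorithm. We also characterize the baselines for which low regret is compatible with equilibrium tracking under constant costs and disturbances.

## 1 Introduction

In a linear dynamical game, $N\ge2$ agents drive a shared state
$$x_{t+1}=Ax_t+B_1u^1_t+\dots+B_Nu^N_t+w_t,\tag{LDS}$$
where $w_t$ is an adversarial disturbance. Barakat, Lazarsfeld, Piliouras and Varvitsiotis [1] extend nonstochastic control [2] to this setting. Each agent receives a stabilizing baseline $-K_ix_t$ and learns a correction to it.

They ask whether agents with a common cost can obtain both low individual regret and a collective guarantee. They prove one result of each kind, for two different update rules. The two results also use different counterfactuals. Individual regret freezes the other agents' *inputs*. The equilibrium gap freezes their *policies*, so their baselines keep reacting.

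The difference can reverse every incentive. Consider
$$x^{(1)}_{t+1}=2x^{(2)}_t+u^1_t+w^{(1)}_t,\qquad x^{(2)}_{t+1}=2x^{(1)}_t+u^2_t+w^{(2)}_t,$$
where each baseline cancels the drift in its own coordinate and the common cost is $x^{(1)}-x^{(2)}$. If agent 1 raises its correction by one, the cost rises by one. With agent 2's inputs frozen, however, $x^{(2)}$ rises by two and the cost *falls* by one.

One might blame this plant or these baselines, which leads to our question:

> *Can a better algorithm, or a better choice of baselines, deliver individual and collective guarantees at the same time?*

**Contributions.** Throughout, the input directions are linearly independent.

- **No-regret play is collectively worst.** On every unstable plant and for all admissible baselines, the reversal above occurs for all agents at once at some frequency. Sublinear individual regret then forces the cost of the worst joint policy (Theorem 1). The costs are linear. After appending two reference coordinates, a time-invariant positive definite quadratic gives almost the same conclusion (Corollary 1). The threshold $\rho(A)=1$ is sharp (Proposition 1).
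- **Every quadratic cost is affected.** For every positive definite quadratic cost, some sinusoid leaves the mean dynamics of the no-regret algorithm of [1] without a stable interior rest point (Theorem 2).
- **Regret versus equilibrium tracking.** The two guarantees are compatible for all constant costs and disturbances exactly when no baseline reacts to another agent's steady input. On many plants no such baselines exist (Theorem 3).

**Related Work.**

**Multi-agent online control.** Ghai et al. [3] obtain sublinear team regret on stable plants, and treat unstable plants through the joint closed loop. They also give a static game in which *one* play has negative individual regrets and linear team regret. In that game the optimal play has no regret of either kind, whereas our bound concerns *all* bounded plays. The impossibility results of [5] and [6] rest on missing information and on computational hardness, respectively. Ours needs neither. Mazumdar et al. [7] exhibit general-sum linear-quadratic games in which policy gradient avoids equilibrium. Theorem 2 concerns identical interests and every unstable plant.

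**Incompatible notions of regret.** Arora et al. [4] construct an adversary with memory against which external and policy regret are incompatible. They show that this conflict disappears in self-play among stable learners. Here it persists in self-play, because the baselines react quickly however slowly the agents learn.

**Decentralized control.** Gain reversal between feedback loops goes back to Bristol [8]. Our matrix $\Gamma$ is a form of the interaction factor of Grosdidier and Morari [9]. Hovd and Skogestad [10] relate the sign of steady-state interactions to unstable poles, and Theorem 3(iii) is an argument of their type. Lemma 3 combines the slit-plane method for gain margins [11] with the Schwarz lemma for the spectral radius, a known consequence of [12]. Instability of adaptive filters that use only local models is known in active noise control [13]. Our contribution is to show that open-loop instability forces a simultaneous reversal, and to turn this into lower bounds for all algorithms.

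## 2 Problem Formulation: Common-Interest Linear Dynamical Games

### 2.1 Plants, baselines and plays

Let $x_t\in\mathbb R^d$, $u^i_t\in\mathbb R^{k_i}$, $k=\sum_ik_i$ and $B=[B_1,\dots,B_N]$. Let $K$ stack the baselines $K_i$, and put
$$A_i=A-B_iK_i,\qquad \bar A=A-BK.$$
We write $\rho(\cdot)$ for the spectral radius. Two assumptions stand throughout.

**Assumption 1 (Admissible baselines).** $\rho(\bar A)<1$, and $\rho(A_i)<1$ for every $i$.

**Assumption 2 (Independent inputs).** $B$ has rank $k$.

The first is the qualitative form of Assumptions 3–4 of [1]. Both can hold for any $N$ and any value of $\rho(A)$. For example, take $B=I_N$, let $A$ be a multiple of a cyclic permutation matrix, and let $K_i$ be its $i$th row.

A *disturbance-action (DAC) profile* with memory $H$ is an element $Q$ of $\mathcal M=\prod_i\mathcal M_i$, where
$$\mathcal M_i=\{(Q_i^{[0]},\dots,Q_i^{[H-1]}):\|Q_i^{[p]}\|_{\rm op}\le r_p\}.$$
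It prescribes the corrections $m^i_t(Q)=\sum_{p=1}^HQ_i^{[p-1]}w_{t-p}$, with $w_t=0$ for $t<0$. The radii in [1] decay geometrically. We use only that $r_p>0$ and $R=\sum_{p\ge0}r_p<\infty$.

A *play* is any input sequence $u_0,\dots,u_T$, however it is produced. Its *corrections* are $m_t=u_t+Kx_t$, and its *amplitude* is $\max_t\|m_t\|$. Since $x_{t+1}=\bar Ax_t+Bm_t+w_t$, bounded amplitude is equivalent to bounded states and inputs.

A *DAC play* has $m_t=m_t(M_t)$ with $M_t\in\mathcal M$. Our disturbances have norm at most 2, so DAC plays have amplitude at most $U_0=2R\sqrt N$.

The constants $\alpha,C>0$ may depend on the instance and change between statements. They never depend on $T$, $H$ or the play.

### 2.2 Individual and collective performance

All agents incur the same cost $c_t(x_t)$. For $Q\in\mathcal M$, the unilateral and joint counterfactuals start at $x_0$ and follow
$$x^{i,Q}_{t+1}=A_ix^{i,Q}_t+B_im^i_t(Q)+\sum_{j\ne i}B_ju^j_t+w_t,\qquad x^Q_{t+1}=\bar Ax^Q_t+Bm_t(Q)+w_t.$$
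Let $J$, $J^{i,Q}$ and $J^Q$ be the total costs of $x$, $x^{i,Q}$ and $x^Q$ over rounds $H+1,\dots,T$. Let $J^{\min}$ and $J^{\max}$ be the extremes of $J^Q$ over $\mathcal M$. The *individual regret* [1] and the *team regret* [3] are
$$\mathrm{Reg}_i=J-\min_QJ^{i,Q},\qquad \mathrm{Reg}_{\rm team}=J-J^{\min}.$$

The stage game of [1] has common loss $F_t(M)=c_t(y_t(M))$, where
$$y_t(M)=\sum_{r=1}^{H+1}\bar A^{r-1}\big(w_{t-r}+Bm_{t-r}(M)\big).$$
Its *equilibrium gap* is $g_t(M)=\max_i\big[F_t(M)-\min_{Q_i\in\mathcal M_i}F_t(Q_i,M_{-i})\big]$.

We use two results of [1], only to draw consequences. Both cover positive definite quadratic costs.

- **The no-regret rule** [1, Algorithm 1 and Theorem 2]. Agent $i$ runs projected gradient descent on a surrogate which, for $t>H$, equals $f^i_t(Q_i)=c_t(x^{i,Q}_t-A_i^{H+1}x^{i,Q}_{t-H-1})$. With aggregate-input feedback, step size $1/(N\sqrt T)$ and suitable $H=\Theta(\log T)$, self-play is a DAC play with $\mathrm{Reg}_i=\widetilde O(N\sqrt T)$.
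- **The tracking rule** [1, Theorem 5]. The agents run projected gradient descent on $F_t$ with a suitable constant step size. If the cost and disturbance are constant, then $\sum_tg_t(M_t)^2\le\mathrm{poly}(H)$.

## 3 Individual Regret versus Team Regret

### 3.1 A lower bound on every unstable plant

> **Theorem 1 (No-regret play is collectively worst).** Let $\rho=\rho(A)>1$. There exist
> $$s\ge\frac{(\rho-1)^2}{4\rho},$$
> a sinusoidal disturbance, and a sequence of 1-Lipschitz linear common costs such that the following hold for all $T>H\ge1$.
>
> (a) Both $J^{\max}-J^0$ and $J^0-J^{\min}$ are at least $\alpha(T-H)-C$, where $J^0$ is the cost of the profile $Q=0$.
>
> (b) For every play of amplitude at most $U$ and every $Q\in\mathcal M$,
> $$\Big|\sum_{i=1}^N(J-J^{i,Q})+s\,(J-J^Q)\Big|\le C(1+U).\tag{1}$$
> In particular,
> $$\sum_{i=1}^N\mathrm{Reg}_i\ \ge\ s\,(J^{\max}-J)-C(1+U).\tag{2}$$

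Suppose $H$ and $U$ are $o(T)$. If every agent has regret at most $o(T)$, then $J\ge J^{\max}-o(T)$. The team regret is then linear, and the agents do linearly worse than if they had simply kept their baselines. Conversely, sublinear team regret gives some agent linear individual regret.

Taking $Q=0$ in (1) shows that sublinear regret against one's own baseline already forces linear team regret. So the obstruction also applies to the linear comparators of [1, Theorem 1].

**Proof overview.** At each frequency, the responses of the state to frozen-input deviations equal the true responses times a $k\times k$ matrix $\Gamma(z)$. This matrix is the identity at $z=\infty$ and is singular at each unstable eigenvalue of $A$. These two facts force a negative real eigenvalue $-s$ somewhere on the unit circle. Its left eigenvector defines a cost that all agents perceive with the wrong sign. See Appendices A and B.

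**Remark 1.** Theorem 1 does not need Assumption 2 if the common cost may depend on the joint input, as in [3]. The proof is at the end of Appendix B.

### 3.2 Time-invariant quadratic costs

Linear costs satisfy the Lipschitz assumption of [1], but not its origin-centered growth assumption. To meet the latter, we pin part of the state, as in [1, Theorem 4].

Say that the plant has a *reference channel* if the last two rows of $A$ and $B$ vanish. Any plant acquires one by appending two coordinates that copy the disturbance. This preserves $\rho(A)$ and both assumptions.

> **Corollary 1.** Suppose $\rho(A)>1$ and the plant has a reference channel. Fix $U\ge U_0$ and $\delta\in(0,1)$. There exist $P\succ0$ and a sinusoidal disturbance such that, for the cost $x^\top Px$, we have $\Delta:=J^{\max}-J^{\min}\ge\alpha(T-H)-C$. Moreover, every play of amplitude at most $U$ satisfies
> $$J\ \ge\ J^{\max}-\delta\Delta-\frac1s\sum_i\mathrm{Reg}_i-C.$$

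This instance meets all hypotheses of [1, Theorem 2]. The no-regret rule therefore pays at least $J^{\max}-\delta\Delta-\widetilde O(\sqrt T)$.

The amplitude bound cannot be dropped. For a fixed $P\succ0$, the unconstrained offline optimum has nonpositive regret of both kinds.

### 3.3 Stable plants

The following converse is essentially the argument of [3]. We include it to locate the threshold.

**Proposition 1.** *Let $\rho(A)<1$ and $K=0$. Suppose the disturbances are bounded and the common costs are convex, with gradients uniformly bounded on bounded sets. Then an online DAC play achieves $\mathrm{Reg}_{\rm team}=\widetilde O(\sqrt T)$ and $\mathrm{Reg}_i=\widetilde O(\sqrt T)$ for all $i$.*

Thus, apart from the boundary case $\rho(A)=1$, baselines that reconcile the two regrets exist exactly when the plant needs no stabilization.

### 3.4 Gradient dynamics for an arbitrary quadratic cost

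So far the cost was chosen to fit the plant. For the no-regret rule, choosing the disturbance suffices. Its *mean dynamics*, with relative step sizes $\eta_i>0$ and without projection, are
$$\dot M_i=-\eta_i\lim_{T\to\infty}\frac1T\sum_{t=H+1}^T\nabla f^i_t(M_i).\tag{3}$$
The surrogates here are computed along the play in which all agents hold $M$ fixed.

> **Theorem 2 (Instability for every quadratic cost).** Let $\rho(A)>1$. Fix any cost $x^\top Px$ with $P\succ0$, and any $\eta_1,\dots,\eta_N>0$. There exist $\theta$ and $H_0$ such that the following holds for $w_t=(\cos\theta t,\sin\theta t,0,\dots,0)$ and all $H\ge H_0$. From every initial profile outside a proper affine subspace, the long-run average cost of the current profile grows exponentially along (3).

Projection onto $\mathcal M$ stops this growth, but it is inactive in the interior. Hence the projected mean dynamics have no stable interior rest point, although all agents share one strongly convex cost. Theorem 2 concerns the mean dynamics only and is not a finite-time regret bound.

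**Proof overview.** At a single frequency, the Jacobian of (3) is governed by the product of $\Gamma$ with a positive definite matrix. The positive factor does not change the winding number of the determinant, and an unstable pole makes that number nonzero. See Appendix E.

## 4 Individual Regret versus Equilibrium Tracking

Tracking bounds are informative only when costs and disturbances vary slowly. We therefore take both to be constant. Call the baselines *decoupled* if
$$K_j(I-A_i)^{-1}B_i=0\qquad\text{for all }j\ne i.$$
An arbitrarily small perturbation of the baselines can destroy this property.

> **Theorem 3 (Characterization for constant environments).**
>
> (i) Suppose the baselines are not decoupled. There exist an agent $i$, a time-invariant linear cost, a constant disturbance and $H_0$ such that, for $H\ge H_0$ and $T>2H$, every DAC play satisfies
> $$\mathrm{Reg}_i+\sum_{t=1}^Tg_t(M_t)\ \ge\ \alpha T-CH.$$
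> If the plant has a reference channel, the cost can be taken to be a positive definite quadratic.
>
> (ii) Suppose the baselines are decoupled. For every time-invariant convex cost and constant disturbance, some constant DAC play has $g_t(M_t)=0$ for $t>2H$ and $\mathrm{Reg}_i\le C(1+T\|\bar A^{H+1}\|)$ for all $i$.
>
> (iii) If $\det(I-A)^{N-1}\le0$, then no admissible baselines are decoupled.

Part (iii) covers every plant with an integrator. For even $N$, it also covers every plant with an odd number of real eigenvalues above 1, counted with multiplicity.

On the quadratic instance of part (i), with logarithmic memory, each rule of [1] fails the other's guarantee. The no-regret rule has average gap at least $\alpha-o(1)$. The tracking rule has $\sum_tg_t=\widetilde O(\sqrt T)$ by Cauchy–Schwarz, so it has linear individual regret. No other DAC algorithm meets both guarantees.

**Proof overview.** Decoupling means $\Gamma(1)=I$. If it fails, one agent's two gradients can be made opposite, and then every action of that agent incurs either regret or gap. See Appendix F.

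## 5 Conclusion and Future Work

The two guarantees of [1] cannot in general be merged. On unstable plants, individual regret can push cooperating agents to the worst joint policy, whatever the baselines.

One repair is to let the other baselines react in the definition of regret. Proposition 1 then applies to the plant $(\bar A,B)$, but its algorithm uses the joint closed-loop response in place of the local model $(A,B_i)$. Two questions remain: whether Theorem 1 has an analogue at $\rho(A)=1$, and whether Theorem 2 extends to a linear team-regret bound for the projected discrete-time algorithm.

## A Preparatory Results for the Main Proofs

### A.1 Counterfactual differences

Fix a play and a profile $Q$. Put $\delta_t=m_t-m_t(Q)$, $e_t=x_t-x^Q_t$ and $e^i_t=x_t-x_t^{i,Q}$. Subtracting the recursions gives
$$e_{t+1}=\bar Ae_t+B\delta_t,\qquad e^i_{t+1}=A_ie^i_t+B_i\delta^i_t,\qquad e_0=e^i_0=0.\tag{4}$$
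In particular, if the amplitude is at most $U$, all actual and counterfactual states have norm at most $C(1+U)$.

For a given $\zeta$ on the unit circle, write $\hat b=\sum_{t=H+1}^T\zeta^{-t}b_t$ for any sequence $(b_t)$.

**Lemma 1.** *Let $\rho(F)<1$ and $\Sigma=\sum_{n\ge0}\|F^n\|$. If $e_0=0$, $e_{t+1}=Fe_t+b_t$ and $\|b_t\|\le\beta$, then*
$$\|\hat e-(\zeta I-F)^{-1}\hat b\|\le2\Sigma^2\beta.$$

*Proof.* Multiplying the recursion by $\zeta^{-t}$ and summing gives
$$(\zeta I-F)\hat e=\hat b+\zeta^{-H}e_{H+1}-\zeta^{-T}e_{T+1}.$$
Now use $\|e_t\|\le\Sigma\beta$ and $\|(\zeta I-F)^{-1}\|\le\Sigma$. ∎

### A.2 The interaction matrix

Define the joint and unilateral responses
$$G(z)=(zI-\bar A)^{-1}B,\qquad V_i(z)=(zI-A_i)^{-1}B_i,\qquad V=[V_1,\dots,V_N].$$
By Assumption 2, $G(z)$ has rank $k$ for $|z|\ge1$. Define the block matrix $\Gamma(z)$ by
$$\Gamma_{ii}=I_{k_i},\qquad\Gamma_{ji}(z)=K_jV_i(z)\quad(j\ne i).$$
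Write $\chi_F(z)=\det(zI-F)$.

**Lemma 2.** *We have $V=G\Gamma$ and*
$$\det\Gamma(z)=\frac{\chi_{\bar A}(z)\,\chi_A(z)^{N-1}}{\prod_i\chi_{A_i}(z)}.\tag{5}$$

*Proof.* Since $zI-\bar A=(zI-A_i)+\sum_{j\ne i}B_jK_j$,
$$(zI-\bar A)V_i=B_i+\sum_{j\ne i}B_jK_jV_i=\sum_jB_j\Gamma_{ji}.$$
This is the first claim.

Let $L=I+K(zI-A)^{-1}B$. Then $(zI-A_i)(zI-A)^{-1}B_i=B_iL_{ii}$, so $(zI-A)^{-1}B_i=V_iL_{ii}$. Hence $L=\Gamma\,\mathrm{diag}(L_{11},\dots,L_{NN})$. Sylvester's determinant identity gives $\det L=\chi_{\bar A}/\chi_A$ and $\det L_{ii}=\chi_{A_i}/\chi_A$. This proves (5) as an identity of rational functions. ∎

### A.3 A negative eigenvalue

**Lemma 3.** *If $\rho=\rho(A)>1$, then for some $\zeta$ with $|\zeta|=1$, the matrix $\Gamma(\zeta)$ has a real eigenvalue $-s$ with $s\ge(\rho-1)^2/(4\rho)$.*

*Proof.* Put $\Phi(\omega)=\Gamma(1/\omega)$. Its off-diagonal blocks are $\omega K_j(I-\omega A_i)^{-1}B_i$. So $\Phi$ is holomorphic near the closed unit disk, and $\Phi(0)=I$. By (5) and $N\ge2$, $\Phi(\omega_0)$ is singular at some point with $|\omega_0|=1/\rho$.

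**Step 1: Reaching the circle.** The set
$$\{\sigma\ge0:\det(\Phi(\omega)+\sigma I)=0\text{ for some }|\omega|\le1\}$$
is compact and contains 0. Let $s$ be its maximum.

The function $\det(\Phi(\cdot)+sI)$ is nonzero at the origin. If it vanished in the open disk, Hurwitz's theorem would give a zero of $\det(\Phi(\cdot)+\sigma I)$ there for some $\sigma>s$. This contradicts maximality. So it vanishes at a point $1/\zeta$ of the unit circle.

**Step 2: Bounding $s$.** Fix $\sigma>s$. For $|\omega|\le1$, the spectrum of $\Phi(\omega)$ avoids $(-\infty,-\sigma]$. With the principal square root, the function
$$\varphi(\mu)=\frac{\sqrt{\mu+\sigma}-\sqrt{1+\sigma}}{\sqrt{\mu+\sigma}+\sqrt{1+\sigma}}$$
maps the complement of this ray into the unit disk, and $\varphi(1)=0$.

By the holomorphic functional calculus, $\Psi(\omega)=\varphi(\Phi(\omega))$ is holomorphic in the disk. It vanishes at 0, and all its eigenvalues lie in the unit disk. So $\operatorname{tr}\Psi^n$ is bounded by $k$ and vanishes to order at least $n$ at 0. The maximum principle gives
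$$|\operatorname{tr}\Psi(\omega_0)^n|\le k\rho^{-n}.$$

Let $\psi_1,\dots,\psi_k$ be the eigenvalues of $\Psi(\omega_0)$. The function $\sum_j(1-z\psi_j)^{-1}$ has Taylor series $\sum_nz^n\operatorname{tr}\Psi(\omega_0)^n$, which converges for $|z|<\rho$. It therefore has no pole there, so $|\psi_j|\le1/\rho$ for all $j$.

Since $\Phi(\omega_0)$ is singular, one of the $\psi_j$ equals $\varphi(0)$. The inequality $|\varphi(0)|\le1/\rho$ reads
$$\sqrt{\frac{\sigma}{1+\sigma}}\ge\frac{\rho-1}{\rho+1},\qquad\text{that is,}\qquad\sigma\ge\frac{(\rho-1)^2}{4\rho}.$$
Let $\sigma\downarrow s$. ∎

**Remark 2.** Lemma 3 is sharp up to a factor of two for every $\rho>1$. Take
$$A=\begin{pmatrix}0&\rho\\\rho&0\end{pmatrix},\qquad B=I_2,\qquad K_1=(0,b),\qquad K_2=(b,0),$$
with $b=\rho+\tau/\rho$ and $0\le\tau<1$. These baselines are admissible, and $\Gamma(z)$ has eigenvalues $1\pm b/(z+\tau/z)$. On the unit circle they are real only at $z=\pm1$. This gives $s=\frac{(\rho-1)(\rho-\tau)}{\rho(1+\tau)}$, which tends to $(\rho-1)^2/(2\rho)$ as $\tau\to1$.

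## B Proof of Theorem 1

**Step 1: The instance.** Take $\zeta=e^{\mathrm i\theta}$ and $s$ from Lemma 3, and a nonzero $q\in\mathbb C^k$ with $q^\top\Gamma(\zeta)=-sq^\top$. Since $G(\zeta)$ has rank $k$, some $a\in\mathbb C^d$ solves $a^\top G(\zeta)=q^\top$. Rescale $(a,q)$ by a complex number so that $\|a\|=1$ and some coordinate $q_l$ is real and positive. By Lemma 2,
$$a^\top G(\zeta)=q^\top,\qquad a^\top V(\zeta)=-s\,q^\top.\tag{6}$$
Define
$$c_t(x)=\operatorname{Re}(\zeta^{-t}a^\top x).$$
Let $(w_t)_{t\ge0}$ be any sequence of norm at most 2 whose first coordinate is $\cos\theta(t+1)$. For the theorem itself, set the other coordinates to zero.

**Step 2: Proof of (b).** By linearity, $J-J^Q=\operatorname{Re}(a^\top\hat e)$ and $J-J^{i,Q}=\operatorname{Re}(a^\top\hat e^i)$. We have $\|\delta_t\|\le U+U_0$. Applying Lemma 1 to (4) and using (6),
$$J-J^Q=\operatorname{Re}(q^\top\hat\delta)+O(1+U),\tag{7}$$
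$$\sum_i(J-J^{i,Q})=\operatorname{Re}\big(a^\top V(\zeta)\hat\delta\big)+O(1+U)=-s\operatorname{Re}(q^\top\hat\delta)+O(1+U).\tag{8}$$
Adding $s$ times (7) to (8) gives (1). For (2), choose $Q$ with $J^Q=J^{\max}$ and use $\mathrm{Reg}_i\ge J-J^{i,Q}$.

**Step 3: Proof of (a).** Let $Q$ have a single nonzero entry, equal to $r_0$, which sends the first coordinate of $w_{t-1}$ to input coordinate $l$. Then $\pm Q\in\mathcal M$. For $t\ge1$, $m_t(Q)$ has $l$th coordinate $r_0\cos\theta t$ and is zero elsewhere.

Apply (7) to the play $m_t\equiv0$, whose cost is $J^0$:
$$J^{\pm Q}-J^0=\pm r_0q_l\sum_{t=H+1}^T\cos^2\theta t+O(1).$$
The sum equals $T-H$ if $\zeta=\pm1$, and $(T-H)/2+O(1)$ otherwise. So (a) holds with $\alpha=r_0q_l/2$. ∎

**Proof of Remark 1.** Use the cost $\operatorname{Re}\big(\zeta^{-t}q^\top(u+Kx)\big)$, scaled to be 1-Lipschitz. Then (7) holds without an error term. Between the play and agent $i$'s counterfactual, $u+Kx$ differs by $\delta_t^i$ in block $i$ and by $K_je^i_t$ in each block $j\ne i$. By Lemma 1, the left side of (8) is $\operatorname{Re}(q^\top\Gamma(\zeta)\hat\delta)+O(1+U)$. Lemmas 2 and 3 do not use Assumption 2, so the rest of the proof is unchanged. ∎

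## C Proof of Corollary 1

Write $\mathrm{ref}(x)=x^{(d-1)}+\mathrm i\,x^{(d)}$, and note that $d\ge k+2\ge4$. Keep $\zeta$, $a$ and $\alpha$ from Appendix B. Let $w_t$ have first coordinate $\cos\theta(t+1)$, $\mathrm{ref}(w_t)=\zeta^{t+1}$, and all other coordinates zero. Define the positive definite quadratic form
$$c_\varepsilon(x)=|\mathrm{ref}(x)+\varepsilon a^\top x|^2+\varepsilon^2\|x\|^2.\tag{9}$$

At time $t\ge1$, every actual or counterfactual state $x$ has $\mathrm{ref}(x)=\zeta^t$ and $\|x\|\le X:=C(1+U)$. At such a state,
$$0\le c_\varepsilon(x)-1-2\varepsilon\operatorname{Re}(\zeta^{-t}a^\top x)\le2\varepsilon^2X^2.\tag{10}$$

Let $n=T-H$ and $\beta=2\varepsilon^2X^2n$. Each total cost under $c_\varepsilon$ equals $n$, plus $2\varepsilon$ times the corresponding linear total, plus an error in $[0,\beta]$. Appendix B applies to this disturbance, so
$$\Delta\ge4\varepsilon\alpha n-\beta-C,\qquad\sum_i\mathrm{Reg}_i\ge s(J^{\max}-J)-(N+s)\beta-C.$$

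Choose $\varepsilon>0$ with $2\varepsilon X^2(1+N/s)\le\delta\alpha$. Then $(1+N/s)\beta\le\delta\varepsilon\alpha n$. Hence $\Delta\ge3\varepsilon\alpha n-C$ and $(1+N/s)\beta\le\delta\Delta+C$. Dividing the regret inequality by $s$ completes the proof. ∎

## D Proof of Proposition 1

Choose $H=O(\log T)$ with $\|A^{H+1}\|\le1/T$. Start from $M_0=M_1=0$ and update
$$M_{i,t+1}=\Pi_{\mathcal M_i}\big(M_{i,t}-T^{-1/2}\nabla_iF_t(M_t)\big).$$
All states and rollouts lie in a fixed ball. In Frobenius norm, the gradients are $O(\sqrt H)$ and $\mathcal M$ has bounded diameter. The online gradient descent bound [14] gives, for all $i$ and $Q$,
$$\sum_{t=H+1}^T\langle\nabla_iF_t(M_t),M_{i,t}-Q_i\rangle\le\widetilde O(\sqrt T).$$
By convexity, this bounds $\sum_t[F_t(M_t)-F_t(Q_i,M_{-i,t})]$. Its sum over $i$ bounds $\sum_t[F_t(M_t)-F_t(Q)]$.

The profile moves by $\widetilde O(T^{-1/2})$ per round. Since $K=0$, we have $A_i=\bar A=A$ and $u_t=m_t(M_t)$. Unrolling $H+1$ steps shows that $x_t$, $x^{i,Q}_t$ and $x^Q_t$ lie within $\widetilde O(T^{-1/2})$ of $y_t(M_t)$, $y_t(Q_i,M_{-i,t})$ and $y_t(Q)$, respectively. The costs are uniformly Lipschitz on the ball, so both bounds transfer to the true regrets. ∎

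## E Proof of Theorem 2

**Step 1: The frequency.** Put
$$E=\mathrm{diag}(\eta_iI_{k_i}),\qquad W(z)=G(1/z)^\top PG(z),\qquad\Lambda(z)=W(z)\Gamma(z)E.$$
On the unit circle, $W=G^*PG\succ0$. Choose $\varrho\in(1,\rho(A))$ such that $W$ is holomorphic and invertible on $1\le|z|\le\varrho$, and $A$ has no eigenvalue of modulus $\varrho$.

On $|z|=\varrho$, the winding number of $\det W$ is zero, because $\det W$ is positive on the unit circle and has no zeros in the annulus. By (5), the winding number of $\det\Gamma$ there is $-(N-1)\nu$, where $\nu\ge1$ counts the eigenvalues of $A$ of modulus above $\varrho$. So for small $\sigma>0$, $\det(\Lambda+\sigma I)$ has negative winding number on $|z|=\varrho$.

Suppose that $\det(\Lambda+\sigma I)$ has no zero on the unit circle for any $\sigma>0$. Its winding number there is then independent of $\sigma$, and is zero for large $\sigma$. For small $\sigma$, the argument principle would give a negative number of zeros in the annulus, which is impossible.

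Hence $\Lambda(\zeta)$ has a negative eigenvalue for some $\zeta=e^{\mathrm i\theta}$. So does its adjoint, which by Lemma 2 is
$$\Lambda(\zeta)^*=E\,V(\zeta)^*PG(\zeta).\tag{11}$$

**Step 2: The mean dynamics.** Write $w_t=\operatorname{Re}(\zeta^tv)$. Here $v=(1,-\mathrm i,0,\dots,0)^\top$ if $\zeta\ne\pm1$, and $v=(1,0,\dots,0)^\top$ otherwise. Define
$$\mu^i(M_i)=\sum_{p=1}^H\zeta^{-p}M_i^{[p-1]}v,\qquad\xi=(\zeta I-\bar A)^{-1}v+G(\zeta)\mu(M),\qquad S_i=I-(A_i/\zeta)^{H+1}.$$
When all agents hold $M$, we have $x_t=\operatorname{Re}(\zeta^t\xi)+o(1)$. By (4), the argument of the cost in $f^i_t(Q_i)$ is
$$\operatorname{Re}\Big(\zeta^tS_i\big[\xi+V_i(\zeta)\,\mu^i(Q_i-M_i)\big]\Big),$$
up to an affine function of $Q_i$ whose coefficients tend to zero. Put $\gamma_i=V_i(\zeta)^*S_i^*PS_i\xi$.

If $\zeta\ne\pm1$, the average cost of the sequence $\operatorname{Re}(\zeta^ty)$ is $\frac12y^*Py$. The average gradient in block $p-1$ is therefore $\operatorname{Re}(\zeta^p\gamma_iv^*)$. Since $v^*v=2$ and $v^\top v=0$,
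$$\dot\mu^i=-\eta_i\sum_{p=1}^H\zeta^{-p}\operatorname{Re}(\zeta^p\gamma_iv^*)\,v=-H\eta_i\gamma_i.$$
If $\zeta=\pm1$, all quantities are real and the average cost is $y^\top Py$. The same calculation gives $\dot\mu^i=-2H\eta_i\gamma_i$.

After rescaling time, both cases read $\dot\mu=-(D_H\mu+b_H)$ for a constant vector $b_H$. The $i$th block row of $D_H$ is $\eta_iV_i(\zeta)^*S_i^*PS_iG(\zeta)$.

**Step 3: Divergence.** As $H\to\infty$, $S_i\to I$, so $D_H$ tends to the matrix (11). For large $H$, it therefore has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$. Let $\ell^*D_H=\lambda\ell^*$ with $\ell\ne0$, and put $\psi=\ell^*(\mu+b_H/\lambda)$. Then $\dot\psi=-\lambda\psi$.

The range of $M\mapsto\mu$ contains $\mathbb R^k$, so $\psi$ is a nonconstant affine function of $M$. Off its zero set, $|\psi|$ grows exponentially, and so does $\|\mu\|$. Since $G(\zeta)$ is injective and $P\succ0$, so does $\xi^*P\xi$, which is a fixed multiple of the average cost. ∎

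## F Proof of Theorem 3

For a constant disturbance $w_t=v$, write $\mu^i(M)=\sum_{p<H}M_i^{[p]}v$. Then $m_t(M)=\mu(M)$ for $t\ge H$. For $t>2H$,
$$y_t(M)=(I-\bar A^{H+1})\,\xi(M),\qquad\xi(M):=(I-\bar A)^{-1}v+G(1)\mu(M).\tag{12}$$

**Part (i).** Choose $j\ne i$ and $q_j\in\mathbb R^{k_j}$ with $q_j^\top\Gamma_{ji}(1)\ne0$. Put $q_i^\top=-\frac12q_j^\top\Gamma_{ji}(1)$, and let the other blocks of $q$ vanish. Then $q_i\neq0$, and block $i$ of $q^\top\Gamma(1)$ equals $-q_i^\top$.

Choose a real $a$ with $a^\top G(1)=q^\top$, and rescale $(a,q)$ so that $\|a\|=1$. By Lemma 2, $a^\top V_i(1)=-q_i^\top$. Take the cost $a^\top x$ and any unit vector $v$.

Let $R_H=\sum_{p<H}r_p$. As $Q_i$ ranges over $\mathcal M_i$, the vector $\mu^i(Q)$ ranges over the ball of radius $R_H$. Indeed, a point $b$ of that ball is attained by $Q_i^{[p]}=(r_p/R_H)bv^\top$.

Take $\mu^i(Q)=R_Hq_i/\|q_i\|$. Lemma 1 with $\zeta=1$ gives
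$$\mathrm{Reg}_i\ge\sum_{t=H+1}^T\big(R_H\|q_i\|-q_i^\top m^i_t\big)-C,\tag{13}$$
and every summand is nonnegative.

Put $\tilde q^\top=a^\top(I-\bar A^{H+1})G(1)$. By (12), for $t>2H$,
$$g_t(M_t)\ge\tilde q_i^\top m^i_t+R_H\|\tilde q_i\|.\tag{14}$$
Choose $H_0$ so that $\|\tilde q_i-q_i\|\le\|q_i\|/2$ for all $H\ge H_0$. For $t>2H$, the $t$th summand of (13) plus the right side of (14) is at least
$$R_H\big(\|q_i\|+\|\tilde q_i\|-\|\tilde q_i-q_i\|\big)\ge r_0\|q_i\|.$$
All gaps are nonnegative, so
$$\mathrm{Reg}_i+\sum_{t=1}^Tg_t(M_t)\ge r_0\|q_i\|(T-2H)-C.$$

If there is a reference channel, take the unit vector $v$ with $\mathrm{ref}(v)=1$, and use the cost (9) with the present $a$. For $t\ge1$, all states and all rollouts $y_t(M)$ have reference value 1 and norm at most a constant $X$. By (10) with $\zeta=1$, regret plus total gap is at least
$$2\varepsilon\big[r_0\|q_i\|(T-2H)-C\big]-4\varepsilon^2X^2T.$$
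Taking $\varepsilon=r_0\|q_i\|/(4X^2)$ gives the claim.

**Part (ii).** By (12), $F_t$ is the same function $F$ for all $t>2H$. Play a minimizer $M^*$ of $F$ on $\mathcal M$ in every round. Its gap is zero for $t>2H$.

From round $H$ on, $x_t$ converges geometrically to $\xi(M^*)$. By (4), $e^i_t$ converges geometrically to $V_i(1)\big(\mu^i(M^*)-\mu^i(Q)\big)$. Decoupling gives $V(1)=G(1)$, so $x^{i,Q}_t$ converges to $\xi(Q_i,M^*_{-i})$. The errors are summable over $t>H$, uniformly in $Q$ and $H$.

A finite convex function is Lipschitz on bounded sets. Using (12),
$$J-J^{i,Q}\le(T-H)\big[F(M^*)-F(Q_i,M^*_{-i})\big]+C\big(1+T\|\bar A^{H+1}\|\big).$$
The bracket is nonpositive.

**Part (iii).** Every real matrix $Z$ with $\rho(Z)<1$ has $\chi_Z(1)>0$. By (5), $\det\Gamma(1)$ therefore has the sign of $\det(I-A)^{N-1}$. Decoupled baselines would give $\det\Gamma(1)=1$. ∎
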